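\documentclass[11pt]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[sort]{cite}
\usepackage{hyperref}
\hypersetup{hidelinks}

\newcommand{\rd}{\mathrm{d}}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\Amat}{\mathsf{A}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\frakG}{\mathfrak{G}}
\newcommand{\wass}{\mathcal{W}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbT}{\mathbb{T}}
\newcommand{\bbZ}{\mathbb{Z}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title[Under-determined Stochastic Inverse Problem]{Under-determined Stochastic Inverse Problem: Uniqueness, Stability and Recovery from Few Outputs}
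\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A stochastic inverse problem asks for the law of a random parameter in $\bbR^m$, given the law of its image under a known map into $\bbR^n$. When $n<m$, the usual formulations select one of infinitely many solutions, which need not be the true one. We show that the true law can be recovered if the parameters interact in small groups, from a number of outputs that does not depend on $m$. A generic smooth map with $k+1$ outputs distinguishes all finite mixtures of light-tailed densities made of independent blocks of size at most $k$. This fails with $k$ outputs, and it fails for every under-determined linear map. In particular, two generic outputs determine any number of independent parameters. For smooth Gibbs densities with $k$-body interactions on a box, we give an explicit inversion formula from $k+1$ outputs under a checkable condition on the map. It yields H\"older stability with an exponent that tends to one as the smoothness grows, and hence nearly parametric rates from samples.
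\end{abstract}

\maketitle

\section{Introduction}
An inverse problem is under-determined when its forward map $\calG:\bbR^m\to\bbR^n$ has fewer outputs than inputs. The equation
\begin{equation}\label{eqn:det}
\calG(u)=y\,,\qquad n<m\,,
\end{equation}
then typically has a continuum of solutions. One response is to select a convenient one, such as the solution of least norm. Compressive sensing~\cite{CRT} achieves more. If the true parameter is sparse, then it is recovered exactly and stably, and the number of outputs needed is governed mainly by the sparsity.

When the parameter varies randomly across a population, the unknown is its law $\rho_u^\ast$, and the data is the law $\rho_y^\ast=\calG\#\rho_u^\ast$ of the output. Equation~\eqref{eqn:det} becomes the stochastic inverse problem
\begin{equation}\label{eqn:sto}
\calG\#\rho_u=\rho_y^\ast\,.
\end{equation}
Li, Oprea, Wang and Yang~\cite{LOWY} proposed to carry the theory of~\eqref{eqn:det} over to~\eqref{eqn:sto}, with the goal of approximating $\rho_u^\ast$ from perturbed data, and they list compressive sensing among the theories that motivate this program. Their error bounds for $\rho_u^\ast$ require an injective map. In the under-determined case they treat linear maps and bound the distance between solution sets. Other work on this case selects a solution, by prescribing its conditional laws on the level sets of $\calG$~\cite{BBE,BJW}, by optimizing an entropy or a moment~\cite{LOWY2}, or by projecting onto an additional marginal constraint~\cite{BK}. The selected solution is in general different from $\rho_u^\ast$. The question of this paper is:
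\vspace{0.1in}
\begin{center}
\emph{which structure of $\rho_u^\ast$, and how many outputs, allow one to recover $\rho_u^\ast$ itself?}
\end{center}
\vspace{0.1in}

We find that the role of sparsity is played by the number $k$ of parameters that interact at a time. The case $k=1$, independent parameters, is the standard input model in uncertainty quantification. We study three problems.
\begin{itemize}
\item \textbf{Problem I: Uniqueness.} Find the least $n$ for which a generic map is injective on a class of structured laws, without any smoothness or positivity of the densities.
\item \textbf{Problem II: Direct Inversion and Stability.} Reconstruct $\rho_u^\ast$ by a formula, under a condition that can be checked for a given $\calG$, and bound the effect of errors in the data.
\item \textbf{Problem III: Variational Formulation.} Bound the distance from $\rho_u^\ast$ to a minimizer of the data misfit when the data is noisy or consists of finitely many samples.
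\end{itemize}
Our answers are as follows.
\begin{itemize}
\item[1.] For finite mixtures of densities with independent blocks of size at most $k$, the least number of outputs is \textit{exactly $k+1$}, for every $m>k$ (Theorem~\ref{thm:threshold}). The blocks and the number of mixture components may be unknown. Nonlinearity is essential, since no linear map with $n<m$ is injective on this class.
\item[2.] For smooth Gibbs densities on a box, with arbitrary overlapping $k$-body interactions, $k+1$ outputs give an \textit{explicit inversion formula} and H\"older stability (Theorems~\ref{thm:inversion} and~\ref{thm:box}). For example, three outputs suffice for pairwise interactions. The condition on $\calG$ holds for almost every cubic perturbation of any smooth map. For independent parameters, generic H\"older stability also holds on the torus, where there is no boundary to exploit (Theorem~\ref{thm:torus}).
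\item[3.] In both settings a minimizer of the misfit recovers $\rho_u^\ast$ from $N$ samples with error $O(N^{-\beta/2})$, where $\beta\to1$ as the smoothness grows (Theorem~\ref{thm:variational}).
\end{itemize}
The constants and exponents depend on $m$, and we make no attempt to optimize them.

The closest earlier results concern linear maps and independent parameters. Assuming nonvanishing characteristic functions, Kotlarski~\cite{Kotlarski} identified three independent variables, up to shifts, from two linear forms. Rao~\cite{Rao} extended this to $n(n+1)/2$ variables and $n$ forms, and Sz\'ekely and Rao~\cite{SR} allowed more variables when some of their moments are known. These arguments factor the characteristic function of the data. That factorization is lost for a nonlinear map, for a mixture, and for overlapping interactions. Nonlinear identification results such as~\cite{HS} rely instead on measurements that are conditionally independent given the latent variable. Recently, Vandermeulen~\cite{Vandermeulen} identified mixtures of product measures from the laws of several linear forms. In the plane he uses $2R$ forms for $R$ components. In Theorem~\ref{thm:threshold}, the number of outputs depends neither on $m$ nor on the number of components.

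Several of our tools have a history. Combining a random perturbation with a covering bound is standard in embedding theory~\cite{HK}, and the comparison of functions of $k$ and $k+1$ variables by metric entropy goes back to Vitushkin and Kolmogorov; see~\cite{KT}. The inversion formula is in the spirit of visible singularities in tomography~\cite{Quinto} and of the recovery of the vertices of a polytope from its moments~\cite{GLPR}. The passage from linear estimates to H\"older stability by compactness and interpolation follows a familiar pattern; see~\cite{SU}.

Sections~\ref{sec:I}, \ref{sec:II} and~\ref{sec:III} treat the three problems in order. Throughout, $1\le k<m$, $[m]=\{1,\dots,m\}$, and $u_S=(u_j)_{j\in S}$ for $S\subset[m]$. We identify an absolutely continuous measure with its density. The push-forward of a signed density $w$ is defined by $\int\psi\,\rd(\calG\#w)=\int\psi(\calG)\,w\,\rd u$. Errors in the data are measured in the weak norms
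\begin{equation}\label{eqn:weak_norm}
\|\mu\|_{-q}=\sup\Big\{\Big|\int\psi\,\rd\mu\Big|:\ \|\psi\|_{C^q(\bbR^n)}\le1\Big\}\,,\qquad q=1,2,\dots,
\end{equation}
where $\|\psi\|_{C^q}=\max_{l\le q}\sup|D^l\psi|$. For probability measures, $\|\mu-\nu\|_{-q}$ is at most $\wass_1(\mu,\nu)\le\wass_2(\mu,\nu)$, and it is at most $\sqrt{2\KL(\mu\|\nu)}$ by Pinsker's inequality. Our stability estimates therefore cover both Wasserstein and KL perturbations. A set is \emph{residual} if it contains a countable intersection of dense open sets. The letters $c,C$ denote positive constants that may change from line to line.

\section{Problem I: uniqueness and the number of outputs}\label{sec:I}

\subsection{From the deterministic to the stochastic setting}
A matrix is injective on $k$-sparse vectors exactly when its kernel contains no nonzero difference of two such vectors. If $2k\le m$, a generic matrix has this property when $n\ge2k$, and no matrix has it when $n<2k$. We look for the corresponding threshold for~\eqref{eqn:sto}.

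A \emph{$k$-block product} is a function on $\bbR^m$ of the form
\[
\prod_{B\in\pi}f_B(u_B)\,,\qquad \int e^{\varepsilon|u_B|}|f_B|\,\rd u_B<\infty\quad\text{for some }\varepsilon>0\,,
\]
where the $f_B$ are real and $\pi$ is a partition of $[m]$ into sets of at most $k$ elements. Let $\calV_k$ be the linear span of the $k$-block products. Let $\calS_k$ be the set of finite convex combinations of those that are probability densities. Different terms may use different partitions.

The map $\rho\mapsto\calG\#\rho$ is injective on $\calS_k$ if and only if
\begin{equation}\label{eqn:kernel}
w\in\calV_k\,,\quad\calG\#w=0\quad\Longrightarrow\quad w=0\,.
\end{equation}
One direction is clear. For the other, split every factor of a nonzero $w\in\calV_k$ into its positive and negative parts. This gives $w=c\rho-c'\rho'$ with $\rho,\rho'\in\calS_k$ and $c,c'\geq 0$. If $\calG\#w=0$, then $\int w=0$, so $c=c'>0$ and $\rho\ne\rho'$ have the same push-forward.

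Let $\frakG_n$ be the space of smooth maps $\bbR^m\to\bbR^n$ whose derivatives of each positive order are bounded. With the norms
\[
\|\calG\|_{(r)}=|\calG(0)|+\max_{1\le l\le r}\sup|D^l\calG|\,,\qquad r\ge1\,,
\]
it is a Fr\'echet space, so its residual subsets are dense. It contains all linear maps.

\begin{theorem}\label{thm:threshold}
Let $1\le k<m$.
\begin{itemize}
\item[1)] If $n\ge k+1$, there is a residual set of maps $\calG\in\frakG_n$ such that, for all $\rho,\rho'\in\calS_k$,
\[
\calG\#\rho=\calG\#\rho'\quad\Longrightarrow\quad\rho=\rho'\,.
\]
\item[2)] If $n\le k$, this implication fails for all $\calG$ in an open subset of $\frakG_n$. That subset contains every matrix whose $n\times n$ minors are all nonzero.
\end{itemize}
\end{theorem}

\begin{remark}
No matrix $\Amat$ with $n<m$ satisfies~\eqref{eqn:kernel}, even for $k=1$ and $n=m-1$. Take $x\ne0$ with $\Amat x=0$, and let $b$ be a product of one-dimensional bump functions. Then $w=x\cdot\nabla b$ is a nonzero element of $\calV_1$, and $\Amat\#w=0$.
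\end{remark}

\subsection{When $n\ge k+1$}
The proof compares two counts at resolution $1/N$. An element of $\calV_k$ is described by roughly $N^k$ numbers, while a random perturbation of $\calG$ subjects it to roughly $N^n$ independent tests. We begin with the first count. For an integer $R\ge1$, let $\calV(R)$ consist of the sums of $R$ $k$-block products whose factors all satisfy $\int e^{|u_B|/R}|f_B|\le R$. These sets increase to $\calV_k$, and
\begin{equation}\label{eqn:tail}
\int e^{|u|/R}|w|\,\rd u\le R^{m+1}\,,\qquad w\in\calV(R)\,.
\end{equation}

\begin{lemma}\label{lem:entropy}
Fix $R$, $a>0$ and constants $(C_l)_{l\ge0}$. For all large $N$, the set $\calV(R)$ can be divided into at most $\exp(N^{k+1/2})$ classes with the following property. If $w,w'$ lie in the same class, then
\[
\Big|\int\Psi\,(w-w')\,\rd u\Big|\le N^{-a}
\]
for every smooth $\Psi$ such that $\sup|D^l\Psi|\le C_lN^l$ for all $l\ge0$.
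\end{lemma}
\begin{proof}
Set $\gamma=1/(8k)$, $T=\lceil N^\gamma\rceil$ and $M=\lceil N^{1+\gamma}\rceil$, and fix an integer $d\ge(a+1)/\gamma$. Cut $[-T,T]$ into intervals of length $1/M$ and place $d$ equally spaced nodes in each. Let $e_1,\dots,e_E$ be the resulting piecewise polynomial Lagrange basis, each function being zero outside its interval. These functions are bounded independently of $N$, and $E=O(N^{1+2\gamma})$.

On $[-T,T]^m$, tensor-product interpolation approximates $\Psi$ within $C(N/M)^d\le CN^{-a-1}$. The interpolant is a combination, with coefficients bounded by $C_0$, of the $E^m$ functions $e_{\mathbf i}(u)=\prod_je_{i_j}(u_j)$. Using~\eqref{eqn:tail} outside the cube, we get
\begin{equation}\label{eqn:interp}
\Big|\int\Psi\,(w-w')\Big|\le CN^{-a-1}+Ce^{-T/R}+CE^m\max_{\mathbf i}\Big|\int e_{\mathbf i}\,(w-w')\Big|\,.
\end{equation}
The integral of $e_{\mathbf i}$ against a block product is the product over the blocks of the numbers
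\[
\int f_B(u_B)\prod_{j\in B}e_{i_j}(u_j)\,\rd u_B\,.
\]
Fix a representation of each $w\in\calV(R)$. It involves at most $RmE^k=O(N^{k+1/4})$ such numbers, all bounded by $C$. Record its $R$ partitions, and record each number rounded to a multiple of $N^{-a-2m}$. There are $\exp(O(N^{k+1/4}\log N))$ possible records. If $w$ and $w'$ have the same record, the maximum in~\eqref{eqn:interp} is $O(N^{-a-2m})$. Since $E^m=O(N^{5m/4})$, the right-hand side is then $o(N^{-a})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}, part 1]
Keeping the first $k+1$ outputs is a continuous open map $\frakG_n\to\frakG_{k+1}$, so preimages of residual sets are residual. We may therefore assume $n=k+1\le m$.

\smallskip\noindent\emph{Step 1: reduction to a single scale.}
Fix $b\in C_c^\infty((0,1)^m)$ with $b\ge0$ and $\int b=1$. For $j\in\bbZ^m$, put $b_j(u)=b(Nu-j)$, which is supported in the cell $Q_j=(j+[0,1)^m)/N$. Let $J$ index the cells contained in $[-R,R]^m$. Call $j\in J$ \emph{heavy} for $w$ if
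\[
\Big|\int b_jw\,\rd u\Big|\ge N^{-m}/R\,.
\]
Let $\calV(R,N)$ be the set of $w\in\calV(R)$ with at least $N^m/R$ heavy indices.

Given a nonzero $w\in\calV_k$, choose $R$ so that $w\in\calV(R)$ and $|w|\ge2/R$ on a subset of $[-R,R]^m$ of measure at least $2/R$. The step functions $\sum_{j\in\bbZ^m}N^m(\int b_jw)\mathbf 1_{Q_j}$ converge to $w$ in $L^1$. Hence $w\in\calV(R,N)$ for all large $N$. Now define
\[
U(R,N)=\Big\{\calG\in\frakG_n:\ \inf_{w\in\calV(R,N)}\|\calG\#w\|_{-1}>0\Big\}\,.
\]
This set is open, because~\eqref{eqn:tail} gives $\|\calG\#w-\calG'\#w\|_{-1}\le C_R\|\calG-\calG'\|_{(1)}$ on $\calV(R)$. Every map in $\bigcap_{R,N_0}\bigcup_{N\ge N_0}U(R,N)$ satisfies~\eqref{eqn:kernel}. It remains to show that each of these unions is dense.

\smallskip\noindent\emph{Step 2: a random perturbation.}
Fix $R$, $r\geq1$ and $\calG_0\in\frakG_n$. By Fubini's theorem, for almost every matrix $\Amat$, the map $\calG_0+\Amat$ has rank $n$ almost everywhere. So we may assume that $\calG_0$ has this property. With independent uniform signs $t_j\in\{-1,1\}$, set
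\[
\calG_t=\calG_0+N^{-r-1}\sum_{j\in J}t_jb_j\,(1,0,\dots,0)^\top\,.
\]
Then $\|\calG_t-\calG_0\|_{(r)}\le C/N$. We show that, for every large $N$, some choice of signs gives $\calG_t\in U(R,N)$.

Put $y_j=\calG_0(j/N)$. There is $L$, independent of $N$ and $t$, such that both $\calG_0$ and $\calG_t$ map $Q_j$ into the ball $B(y_j,L/N)$. Choose $\psi\in C_c^\infty(B(0,2L))$ equal to the first coordinate function on $B(0,L)$, and define
\[
\Psi_{j,t}=\psi\big(N(\calG_t-y_j)\big)\,,\qquad\Phi_j(t,w)=\int\Psi_{j,t}\,w\,\rd u\,.
\]
By the chain rule, $\sup|D^l\Psi_{j,t}|\le C_lN^l$ with $C_l$ independent of $N,j,t$. Moreover,
\begin{equation}\label{eqn:Phi_norm}
|\Phi_j(t,w)|\le CN\|\calG_t\#w\|_{-1}\,.
\end{equation}

\smallskip\noindent\emph{Step 3: a single density.}
The critical points of $\calG_0$ in $[-R,R]^m$ form a compact null set $Z$. Choose $\varepsilon>0$ so that its $2\varepsilon$-neighborhood has measure less than $1/(2R)$. Let $K$ be the set of points of $[-R,R]^m$ at distance at least $\varepsilon$ from $Z$. Since $\calG_0$ is a submersion near the compact set $K$, we have $|K\cap\calG_0^{-1}(B)|\le C\varrho^n$ for every ball $B$ of radius $\varrho$. Thus a ball of radius $3L/N$ contains $y_j$ for at most $CN^{m-n}$ cells $Q_j\subset K$.

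Let $N>\sqrt m/\varepsilon$ and $w\in\calV(R,N)$. At least $N^m/(2R)$ heavy cells lie in $K$. A greedy selection gives a set $J_w$ of heavy indices with
\[
|J_w|\ge cN^n\,,\qquad|y_j-y_{j'}|\ge3L/N\quad\text{for distinct }j,j'\in J_w\,,
\]
where $c$ does not depend on $w$ or $N$. Let $j\in J_w$. The function $\Psi_{j,t}$ vanishes on $Q_{j'}$ for every other $j'\in J_w$. On $Q_j$ it equals the first coordinate of $N(\calG_0-y_j)$ plus $N^{-r}t_jb_j$. Therefore
\[
\Phi_j(t,w)=\Phi_j^0+t_jN^{-r}\int b_jw\,\rd u\,,
\]
where $\Phi_j^0$ depends only on the signs indexed outside $J_w$. Condition on those signs. For each $j\in J_w$, at least one of the two values of $t_j$ gives $|\Phi_j|\ge N^{-r-m}/R$. By independence,
\begin{equation}\label{eqn:small_ball}
\mathbb P\Big(\max_{j\in J}|\Phi_j(t,w)|<N^{-r-m}/R\Big)\le2^{-cN^{k+1}}\,.
\end{equation}

\smallskip\noindent\emph{Step 4: all densities.}
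Apply Lemma~\ref{lem:entropy} with $a=r+m+1$. From each class that meets $\calV(R,N)$, pick a representative in $\calV(R,N)$. For large $N$ we have $\exp(N^{k+1/2})\,2^{-cN^{k+1}}<1$. Hence some $t$ avoids the event in~\eqref{eqn:small_ball} for all representatives. For this $t$ and every $w\in\calV(R,N)$,
\[
\max_{j\in J}|\Phi_j(t,w)|\ge N^{-r-m}\Big(\frac1R-\frac1N\Big)>0\,.
\]
By~\eqref{eqn:Phi_norm}, $\calG_t\in U(R,N)$.
\end{proof}

\begin{remark}\label{rem:periodic}
The same proof gives~\eqref{eqn:kernel} on the torus $\bbT^m=\bbR^m/\bbZ^m$, for a residual set of $\calG\in C^\infty(\bbT^m;\bbR^{k+1})$. One replaces $[-R,R]^m$ and $[-T,T]^m$ by $\bbT^m$. In Step 2 one takes for $\calG_0$ a trigonometric polynomial of full rank at one point, and hence almost everywhere. Such maps are dense.
\end{remark}

\subsection{When $n\le k$}
We need an elementary expansion of an oscillatory integral at a corner. It will be used again in Section~\ref{sec:II}.

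\begin{lemma}\label{lem:corner}
Let $s\ge p\ge1$ be integers, $\lambda\ge1$ and $0<\kappa\le1$. Let $a\in C^s([0,\infty)^p)$ have compact support in $[0,1)^p$. Let $\varphi$ be smooth and real on $[0,1]^p$, with $|\partial_j\varphi|\ge\kappa$ on $\supp a$ for every $j$. Then
\[
\int_{[0,\infty)^p}e^{\ri\lambda\varphi}a\,\rd z=e^{\ri\lambda\varphi(0)}\sum_{l=0}^{s-p}\Big(\frac\ri\lambda\Big)^{p+l}E_l+O\big(\kappa^{-2s}\lambda^{-s}\|a\|_{C^s}\big)\,,
\]
where $|E_l|\le C\kappa^{-2s}\max_{|\alpha|\le l}|\partial^\alpha a(0)|$, and $E_0=a(0)/\prod_j\partial_j\varphi(0)$ if $0\in\supp a$. The constants depend only on $s$, $p$ and a bound for $\|\nabla\varphi\|_{C^s}$.
\end{lemma}
\begin{proof}
Integration by parts in one variable gives
\[
\int_0^\infty e^{\ri\lambda\varphi}a\,\rd z_j=\frac\ri\lambda\Big[e^{\ri\lambda\varphi}\frac a{\partial_j\varphi}\Big]_{z_j=0}+\frac\ri\lambda\int_0^\infty e^{\ri\lambda\varphi}\,\partial_j\Big(\frac a{\partial_j\varphi}\Big)\rd z_j\,.
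\]
In each of $s$ rounds, apply this identity to every term that still contains an integral, in its last remaining variable. A round gains a factor $\ri/\lambda$ and costs at most two powers of $\kappa^{-1}$. It either removes a variable or differentiates once. The terms that lose their last variable in round $p+l$ contain at most $l$ derivatives of $a$ at $0$, and they make up $E_l$. The other terms make up the remainder.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}, part 2]
Since $\calV_n\subset\calV_k$, we may assume $k=n$. Put $p=m-n$. Let $\Amat$ have columns $a_1,\dots,a_m$ and nonzero $n\times n$ minors. As $\frakG_n$ is metrizable, it suffices to let $\calG$ run through a sequence converging to $\Amat$ and to show that~\eqref{eqn:kernel} eventually fails. All bounds below are uniform along the tail of this sequence. We will write any $g\in C_c^\infty(\bbR^n)$ as the push-forward of an element of $\calV_n$ that vanishes on $(-\infty,0)^m$.

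\smallskip\noindent\emph{Step 1: averaging operators.}
Fix a smooth nonincreasing $\chi$ on $[0,\infty)$ with $\chi(0)=1$ and compact support in $[0,1)$. Extend it by zero to $\bbR$, and put $\hat\chi(\tau)=\int e^{-\ri\tau z}\chi(z)\,\rd z$. Then $\hat\chi(0)>0$ and
\[
-\tau\operatorname{Im}\hat\chi(\tau)=\int_0^1(-\chi'(z))(1-\cos\tau z)\,\rd z>0\qquad\text{for }\tau\ne0\,.
\]
Together with integration by parts, this gives $|\hat\chi(\tau)|\ge c(1+|\tau|)^{-1}$ and $|\hat\chi^{(l)}(\tau)|\le C_l(1+|\tau|)^{-1-l}$.

For $S\subset[m]$ with $|S|=n$, write $u=(x,z)$ with $x=u_S$ and $z=u_{[m]\setminus S}$. For $\calG$ near $\Amat$, each map $\calG(\cdot,z)$ is a bi-Lipschitz diffeomorphism of $\bbR^n$. Define $\Lambda$ by $\Lambda(\calG(x,z),z)=\calG(x,0)$. Then $\Lambda(y,0)=y$, and the derivatives of $\Lambda$ of each positive order converge uniformly to those of $y-\sum_{j\notin S}z_ja_j$. If $f$ has an exponential moment, then
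\[
W_Sf(x,z)=f(\calG(x,0))\,|\det D_x\calG(x,0)|\prod_{j\notin S}\chi(z_j)
\]
is an $n$-block product. By a change of variables, $\calG\#W_Sf$ has density
\[
L_Sf(y)=\int f(\Lambda(y,z))\det D_y\Lambda(y,z)\prod_{j\notin S}\chi(z_j)\,\rd z\,.
\]
Thus $L_S$ is the pseudodifferential operator with symbol
\[
\ell_S(y,\xi)=\int e^{\ri\xi\cdot(\Lambda(y,z)-y)}\det D_y\Lambda(y,z)\prod_{j\notin S}\chi(z_j)\,\rd z\,.
\]
For $\calG=\Amat$, this symbol is $\ell_S^0(\xi)=\prod_{j\notin S}\hat\chi(a_j\cdot\xi)$.

\smallskip\noindent\emph{Step 2: an approximate right inverse.}
A nonzero $\xi$ is orthogonal to at most $n-1$ columns of $\Amat$. So there is a smooth partition of unity $\sum_S\theta_S(\xi)=1$, homogeneous of degree zero for $|\xi|\ge1$, such that
\[
|a_j\cdot\xi|\ge c|\xi|\qquad\text{for }j\notin S\,,\ \xi\in\supp\theta_S\,,\ |\xi|\ge2\,.
\]
The functions $\pi_S=\theta_S/\ell_S^0$ satisfy $|D^l\pi_S|\le C_l(1+|\xi|)^{p-l}$. We claim that
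\begin{equation}\label{eqn:symbol}
\pi_S\ell_S\to\theta_S\quad\text{uniformly in }(y,\xi)\text{, together with all derivatives.}
\end{equation}
Uniform convergence on bounded sets of $\xi$ is clear. Let $\xi\in\supp\theta_S$ with $\lambda=|\xi|\ge2$, and put $\varphi=\lambda^{-1}\xi\cdot(\Lambda-y)$. Then $|\partial_{z_j}\varphi|\ge c/2$ for all $j\notin S$. Also, $\varphi$ and all its $y$-derivatives vanish at $z=0$. Every derivative of $\ell_S$ is therefore a finite sum of terms $\lambda^l\int e^{\ri\lambda\varphi}a\,\rd z$, in which $a$ has bounded derivatives on $[0,\infty)^p$ and its derivatives of order less than $l$ vanish at $z=0$. By Lemma~\ref{lem:corner}, each such term is $O(\lambda^{-p})$. Hence every derivative of $\pi_S\ell_S$ is uniformly bounded. The lemma also gives
\[
\ell_S(y,\xi)=\prod_{j\notin S}\frac{\ri}{\xi\cdot\partial_{z_j}\Lambda(y,0)}+O(\lambda^{-p-1})\,,
\]
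and likewise for $\ell_S^0$. So $|\pi_S\ell_S-\theta_S|\le o(1)+C/\lambda$ as $\calG\to\Amat$. This proves uniform convergence. Interpolation with the bounds on the derivatives gives~\eqref{eqn:symbol}.

Away from the origin, the convolution kernel of $\pi_S(D)$ agrees with a Schwartz function. Cutting it off smoothly at a large radius gives a multiplier $\tilde\pi_S$ with compactly supported kernel, such that $\tilde\pi_S-\pi_S$ is as small as we like in the Schwartz topology. Each derivative of $\ell_S$ is bounded by a polynomial in $|\xi|$, uniformly in $y$. Consequently, any prescribed finite number of derivatives of the symbol $1-\sum_S\ell_S\tilde\pi_S$ of
\[
K=I-\sum_SL_S\,\tilde\pi_S(D)
\]
are uniformly small, once the radius is large and $\calG$ is close to $\Amat$. The Calder\'on--Vaillancourt theorem~\cite{CV} bounds the $L^2$ norm of an operator by a constant times the supremum of finitely many derivatives of its symbol. By the Leibniz rule, the same holds on $H^p$. Thus, eventually, $\|K\|_{H^p\to H^p}\le1/2$.

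\smallskip\noindent\emph{Step 3: an element of the kernel.}
Let $w_0\neq0$ be a product of smooth one-dimensional bumps supported in $(-2,-1)^m$. Since $\calG$ is a submersion, $g=\calG\#w_0$ belongs to $C_c^\infty(\bbR^n)$. Set
\[
f_S=\operatorname{Re}\sum_{l\ge0}\tilde\pi_S(D)K^lg\,.
\]
The operator $K$ enlarges supports by a bounded distance. So the $l$-th term has $L^2$ norm at most $C2^{-l}$ and is supported in $B(0,C(l+1))$. It follows that $f_S$ has an exponential moment and that $\sum_SL_Sf_S=g$. Therefore $w=w_0-\sum_SW_Sf_S$ belongs to $\calV_n$ and satisfies $\calG\#w=0$. Each $W_Sf_S$ vanishes on $(-\infty,0)^m$, so $w\ne0$.
\end{proof}

\section{Problem II: direct inversion and stability}\label{sec:II}
Theorem~\ref{thm:threshold} gives no modulus of continuity, and it does not decide whether a particular map is injective. In this section we address both points for smooth positive densities. We also allow the interactions to overlap, so that the law need not have any independent blocks.

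\subsection{Direct inversion on a box}
Let $Q=[0,1]^m$, $n=k+1$, $p=m-k$ and $\calG\in C^\infty(Q;\bbR^n)$. For an integer $s>3m$ and $R>0$, let $\calM_k(s,R)$ be the set of probability densities on $Q$ with
\begin{equation}\label{eqn:gibbs}
\log\rho(u)=\sum_{|S|\le k}V_S(u_S)\,,\qquad\|\log\rho\|_{W^{s,\infty}}\le R\,.
\end{equation}
Such a density is determined by its values on the $k$-dimensional faces
\[
F_S=\{u\in Q:\ u_j=0\text{ for }j\notin S\}\,,\qquad|S|=k\,.
\]
Indeed, as in~\cite{Grimmett},
\begin{equation}\label{eqn:mobius}
\log\rho(u)=\sum_{|S|\le k}\ \sum_{T\subset S}(-1)^{|S\setminus T|}\log\rho(u_T,0)\,.
\end{equation}
With the outer sum taken over all $S\subset[m]$, this is M\"obius inversion. The inner sums with $|S|>k$ vanish by~\eqref{eqn:gibbs}.

The image $\calG(F_S)$ is typically a hypersurface in $\bbR^{k+1}$ across which the data density is singular. The strength of the singularity is proportional to $\rho|_{F_S}$. To read it off, we must make sure that no other part of $Q$ creates a singularity at the same point in the same direction. For $u\in F_S$, define the normal vector $\eta_u\in\bbR^n$ by
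\[
\eta_u\cdot y=\det\big((\partial_i\calG(u))_{i\in S},\,y\big)\,.
\]
For $j\notin S$ and $v\in Q$, put
\begin{gather*}
\Delta_j(u)=\eta_u\cdot\partial_j\calG(u)\,,\qquad\varphi_u(v)=\eta_u\cdot(\calG(v)-\calG(u))\,,\\
\Gamma_u(v)=|\calG(v)-\calG(u)|^2+\sum_{i=1}^mv_i(1-v_i)\,|\partial_i\varphi_u(v)|^2\,.
\end{gather*}
A point $u$ in the relative interior of $F_S$ is \emph{visible} if $\Delta_j(u)\ne0$ for all $j\notin S$ and $\Gamma_u(v)>0$ for all $v\ne u$. For $0<\kappa\le1$, it is \emph{$\kappa$-visible} if
\begin{equation}\label{eqn:visible}
\kappa\le u_i\le1-\kappa\ \ (i\in S)\,,\qquad|\Delta_j(u)|\ge\kappa\ \ (j\notin S)\,,\qquad\Gamma_u(v)\ge\kappa|v-u|^2\ \ (v\in Q)\,.
\end{equation}

\begin{lemma}\label{lem:local}
Let $u\in F_S$ and $0<\tau\le1$, and suppose $|\Delta_j(u)|\ge\tau$ for all $j\notin S$. Write $v=(x,z)$ with $x=v_S$. Then $|\eta_u|\geq c\tau$, and for $v\in Q$ with $|v-u|\le c\tau$,
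\[
|\partial_j\varphi_u(v)|\ge\tau/2\ \ (j\notin S)\,,\qquad|\calG(x,0)-\calG(u)|\ge c\tau|x-u_S|\,,\qquad\Gamma_u(v)\ge c\tau^4|v-u|^2\,.
\]
Here $c$ depends only on $m$ and a bound for $\|\calG\|_{C^2}$. In particular, every visible point is $\kappa$-visible for some $\kappa>0$.
\end{lemma}
\begin{proof}
The bounds on $\eta_u$ and $\partial_j\varphi_u$ are immediate. The number $|\eta_u|$ is the product of the singular values of $D_x\calG(u)$, so the smallest of them is at least $c\tau$. Taylor's formula gives the second inequality. The first inequality implies $\Gamma_u(v)\ge c\tau^2|z|^2$, and hence
\[
\tau^2|x-u_S|^2\le C\big(|\calG(v)-\calG(u)|^2+|z|^2\big)\le C\tau^{-2}\Gamma_u(v)\,.
\]
This proves the third. The last assertion follows by compactness.
\end{proof}

Fix a radial $\zeta\in C_c^\infty(B(0,1))$ on $\bbR^{k+1}$ with $\int_{\bbR^k}\zeta(x,0)\,\rd x=1$. We test the data against the wave packets
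\[
\psi_{u,h}(y)=\frac{|\eta_u|\prod_{j\notin S}\Delta_j(u)}{\ri^p\,h^{3p+2k}}\;\zeta\Big(\frac{y-\calG(u)}{h^2}\Big)\exp\Big(\frac{\ri\,\eta_u\cdot(y-\calG(u))}{h^3}\Big)\,,\qquad0<h\le1\,.
\]

\begin{theorem}\label{thm:inversion}
There are $b=b(m)$ and $C=C(m,\calG,\zeta)$ such that, for every $\kappa$-visible $u\in F_S$, every $w\in C^{3m}(Q)$ and every $0<h\le1$,
\begin{equation}\label{eqn:inversion}
\Big|w(u)-\int\psi_{u,h}\,\rd(\calG\#w)\Big|\le C\kappa^{-b}h\,\|w\|_{C^{3m}}\,.
\end{equation}
If visible points are dense in every $F_S$, then every $\rho_u^\ast\in\calM_k(s,R)$ is recovered from its data by the formula
\[
\rho_u^\ast(u)=\lim_{h\to0}\int\psi_{u,h}\,\rd\rho_y^\ast
\]
at visible points, followed by continuous extension to the faces and by~\eqref{eqn:mobius}.
\end{theorem}
\begin{proof}
Only~\eqref{eqn:inversion} needs proof. Normalize $\|w\|_{C^{3m}}=1$, and let the constants in $O(\cdot)$ absorb powers of $\kappa^{-1}$ that depend only on $m$. The left-hand side is at most $Ch^{-3m}$, so we may assume $h\le c'\kappa$ for a small fixed $c'$. Set
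\[
\lambda=h^{-3}\,,\qquad a(v)=w(v)\,\zeta\big(h^{-2}(\calG(v)-\calG(u))\big)\,.
\]
Then $\|a\|_{C^l}\le Ch^{-2l}$ for $l\le3m$. We must show that
\begin{equation}\label{eqn:goal}
\int_Qe^{\ri\lambda\varphi_u}a\,\rd v=\frac{\ri^ph^{3p+2k}\,w(u)}{|\eta_u|\prod_{j\notin S}\Delta_j(u)}+O(h^{3p+2k+1})\,.
\end{equation}
Note that $3p+2k+1\le3m$. With $c\le1/2$ as in Lemma~\ref{lem:local}, let $\theta$ be a cutoff supported in $B(u,c\kappa)$ and equal to one on $B(u,c\kappa/2)$.

\smallskip\noindent\emph{Away from $u$.}
The vector field $X=\sum_iv_i(1-v_i)\,\partial_i\varphi_u\,\partial_i$ is tangent to every facet of $Q$. On the support of $(1-\theta)a$, we have
\[
X\varphi_u=\Gamma_u-|\calG-\calG(u)|^2\ge c^2\kappa^3/4-h^4\ge c^2\kappa^3/8\,.
\]
Integration by parts along $X$ produces no boundary terms. After $3m$ such steps, the contribution of $(1-\theta)a$ is $O(\lambda^{-3m}h^{-6m})=O(h^{3m})$.

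\smallskip\noindent\emph{Near $u$.}
For each fixed $x$, apply Lemma~\ref{lem:corner} with $s=3m$ to the $z$-integral of $e^{\ri\lambda\varphi_u}\theta a$. The remainder is $O(h^{3m})$. The term of index $l$ is $O(h^{3p+l})$. By Lemma~\ref{lem:local}, it vanishes unless $|x-u_S|\le Ch^2/\kappa$. After integration in $x$, the terms with $l\ge1$ therefore contribute $O(h^{3p+2k+1})$.

In the term $l=0$, substitute $x=u_S+h^2\xi$, where $|\xi|\le C/\kappa$. In this range $\theta=1$. Since $\varphi_u(u)=0$ and $\nabla_x\varphi_u(u)=0$,
\[
\lambda\varphi_u(x,0)=O(h)\,,\qquad h^{-2}(\calG(x,0)-\calG(u))=D_x\calG(u)\xi+O(h^2)\,.
\]
So this term contributes
\[
\ri^ph^{3p+2k}\Big(\frac{w(u)}{\prod_{j\notin S}\Delta_j(u)}\int_{\bbR^k}\zeta(D_x\calG(u)\xi)\,\rd\xi+O(h)\Big)\,.
\]
The last integral equals $1/|\eta_u|$, which proves~\eqref{eqn:goal}.
\end{proof}

\subsection{Stability on a box}
For stability we need a quantitative form of the density of visible points:
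\begin{itemize}
\item[(V)] There are $c_0,M>0$ such that, for every $|S|=k$ and $0<r\le1$, each point of $F_S$ lies within distance $r$ of a $c_0r^M$-visible point of $F_S$.
\end{itemize}

\begin{theorem}\label{thm:box}
Let $\calG:Q\to\bbR^{k+1}$ be smooth and satisfy \textup{(V)}, and let $q\ge1$. There is $s_0=s_0(m,q,M)$ such that, for every integer $s>3m$ and every $R>0$,
\begin{equation}\label{eqn:box}
\|\rho-\rho'\|_{L^\infty}\le C\,\|\calG\#\rho-\calG\#\rho'\|_{-q}^{\beta}\,,\qquad\beta=\frac s{s+s_0}\,,
\end{equation}
for all $\rho,\rho'\in\calM_k(s,R)$, with $C=C(\calG,q,s,R)$.
\end{theorem}
\begin{proof}
Put $w=\rho-\rho'$, $\varepsilon=\|w\|_{L^\infty}$ and $\delta=\|\calG\#w\|_{-q}$. We may assume $\varepsilon>0$. Both densities take values in $[e^{-R},e^R]$, so~\eqref{eqn:mobius} gives $\varepsilon\le C\max_S\sup_{F_S}|w|$. Given a point of $F_S$ and $r\in(0,1]$, apply~\eqref{eqn:inversion} at the nearby point supplied by (V), with $h=r^{bM+1}$. Since $\|\psi_{u,h}\|_{C^q}\le Ch^{-3m-3q}$, we obtain
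\[
\varepsilon\le Cr\|w\|_{C^{3m}}+Cr^{-\ell}\delta\,,\qquad\ell=3(m+q)(bM+1)\,.
\]
Interpolation between $L^\infty$ and $W^{s,\infty}$ gives $\|w\|_{C^{3m}}\le C\varepsilon^{1-3m/s}$. Take $r=c\,\varepsilon^{3m/s}$, with $c$ so small that $r\le1$ and the first term is at most $\varepsilon/2$. Then $\varepsilon^{1+3m\ell/s}\le C\delta$. This is~\eqref{eqn:box} with $s_0=3m\ell$.
\end{proof}

The next proposition shows that (V) is typical, and that for analytic maps it reduces to a qualitative check.

\begin{proposition}\label{prop:V}
Condition \textup{(V)} holds in each of the following cases.
\begin{itemize}
\item[1)] $\calG$ is real-analytic near $Q$, and visible points are dense in every $F_S$.
\item[2)] $\calG=\calG_0+P$, where $\calG_0\in C^\infty(Q;\bbR^{k+1})$ is arbitrary and $P$ lies outside a Lebesgue null set of polynomial maps of degree at most three.
\end{itemize}
\end{proposition}
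\begin{proof}
Fix $S$. For 1), let $g(r)$ be the supremum of the $\kappa$ for which every point of $F_S$ is within distance $r$ of a $\kappa$-visible point. A finite $r$-net of visible points and Lemma~\ref{lem:local} show that $g(r)>0$. The function $g$ is nondecreasing and, by~\eqref{eqn:visible}, definable in the structure $\bbR_{\mathrm{an}}$ of globally subanalytic sets. This structure is polynomially bounded: a definable function of one variable grows at most polynomially at infinity~\cite{DM}. Applying this to $t\mapsto1/g(1/t)$ gives $g(r)\ge cr^M$ on $(0,1]$.

For 2), let $P$ be uniformly distributed in a fixed ball of the space of cubic maps. Let $u\ne v$, and put $\sigma(x)=(x-u)\cdot(v-u)/|v-u|^2$. The product of $\sigma^2$ with an affine map has zero $1$-jet at $u$, and its $1$-jet at $v$ can be prescribed. The same holds with $u$ and $v$ exchanged. So the linear map from $P$ to its pair of $1$-jets has a right inverse of norm at most $C|v-u|^{-3}$. It follows that the random vector
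\[
\big(\calG(u),D\calG(u),\calG(v),D\calG(v)\big)
\]
is uniformly bounded and has density at most $C|v-u|^{-C}$. Similarly, $D\calG(u)$ has a uniformly bounded density.

Let $\tau$ be small, and fix $u\in F_S$ with $\tau\le u_i\le1-\tau$ for $i\in S$. Since $|\det|^{-1/2}$ is locally integrable on square matrices,
\[
\mathbb P\Big(\min_{j\notin S}|\Delta_j(u)|<\tau\Big)\le C\tau^{1/2}\,.
\]
Now let $t=1/\lceil\tau^{-A}\rceil$, with $A\geq2$ to be chosen. Consider the event that all $|\Delta_j(u)|\ge\tau$ and that $\Gamma_u(v)\le t^3$ for some $v$ with $|v-u|\ge c\tau$. For each $i\in[m]$, either $v_i$ is within $t$ of $\{0,1\}$, or $|\partial_i\varphi_u(v)|\le2t$. Round $v$ to a point $v'\in Q\cap(t\bbZ)^m$, moving the coordinates of the first kind to $0$ or $1$. Then $|v'-u|\ge c\tau/2$ and
\[
|\calG(v')-\calG(u)|\le Ct\,,\qquad|\eta_u\cdot\partial_i\calG(v')|\le Ct\quad\text{whenever }0<v'_i<1\,.
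\]
We also have $|\eta_u|\ge c\tau$. For a fixed $v'$ with $d$ coordinates in $(0,1)$, these conditions have probability at most $C\tau^{-C}t^{n+d}$. There are at most $Ct^{-d}$ such grid points. The event therefore has probability at most $C\tau^{-C}t^n$, which is at most $C\tau$ if $A=A(m)$ is large. Lemma~\ref{lem:local} handles $|v-u|\le c\tau$. We conclude that $u$ is $c\tau^{3A}$-visible with probability at least $1-C\tau^{1/2}$.

Apply this to the points of the grid of mesh $r=2^{-l}$ in the relative interior of $F_S$, with $\tau=r^{2k+2}$. There are at most $r^{-k}$ of them, so the probability of any failure is $O(2^{-l})$. By the Borel--Cantelli lemma, almost surely there is no failure for large $l$. This gives (V) for small $r$, and for all $r\le1$ after decreasing $c_0$.
\end{proof}

We verify the hypothesis of part 1) in two cases.

\smallskip
\noindent{\bf Case 1: linear maps.} Suppose the columns of $\Amat\in\bbR^{(k+1)\times m}$ satisfy
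\[
\det\Big((a_i)_{i\in S},\ \sum_{j\in T}a_j\Big)\ne0\qquad\text{for }|S|=k\,,\quad\emptyset\ne T\subset[m]\setminus S\,.
\]
Then all $\Delta_j$ are nonzero. If $\Gamma_u(v)=0$, then $v_j\in\{0,1\}$ for $j\notin S$, and $0=\varphi_u(v)=\sum_{j\notin S}v_j\Delta_j$. Hence $v\in F_S$, and so $v=u$. Every relative interior point of $F_S$ is visible.

\smallskip
\noindent{\bf Case 2: multi-exponential decay.} Let $m$ random decay rates $\mu_j(u_j)$ range over pairwise disjoint closed intervals, with each $\mu_j$ affine and increasing. We observe the total signal at times $0<t_1<\dots<t_{k+1}$:
\[
\calG_l(u)=\sum_{j=1}^me^{-t_l\mu_j(u_j)}\,,\qquad l=1,\dots,k+1\,.
\]
A nontrivial real exponential sum with $k+1$ terms has at most $k$ real zeros. Hence $\eta_u\cdot\partial_j\calG(v)=0$ only if $j\in S$ and $v_j=u_j$. Thus all $\Delta_j$ are nonzero, and $\Gamma_u(v)=0$ forces $v_j\in\{0,1,u_j\}$ for every $j$. If $v_S=u_S$, strict monotonicity of $\calG_1$ gives $v=u$. Otherwise $\calG_1(v)=\calG_1(u)$ is one of finitely many nontrivial analytic equations for $u\in F_S$. Almost every point of $F_S$ is therefore visible. Within the class~\eqref{eqn:gibbs}, the joint law of the signal at two times determines any number of independent rates, and three times suffice under pairwise interactions.

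\begin{remark}
Theorem~\ref{thm:box} uses the positivity of $\rho$ on the boundary, and for linear maps some hypothesis of this kind is necessary. Suppose $\Amat x=0$ with $x_1\ne0$, and let $\rho$ be a product density in $C_c^\infty((0,1)^m)$. Multiply it by $1+\lambda^{-s}\cos(\lambda u_1)$ and normalize. The result is a product density, bounded in $C^s$, at distance of order $\lambda^{-s}$ from $\rho$. Integration by parts along $x$ shows that the change in the data decays faster than every power of $\lambda$.
\end{remark}

\subsection{Stability without a boundary}
A nonlinear map can supply the necessary singularities itself, through its critical points on the slices $\{u_i=t\}$. We show this for independent parameters on the torus. Let $\calM_1^{\mathrm{per}}(s,R)$ be defined by~\eqref{eqn:gibbs} with $k=1$ and with $\bbT^m$ in place of $Q$.

\begin{theorem}\label{thm:torus}
There is a residual set of maps $\calG\in C^\infty(\bbT^m;\bbR^2)$ with the following property. For all integers $s>3m$, $q\ge1$ and all $R>0$, there is $C$ such that
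\begin{equation}\label{eqn:torus}
\|\rho-\rho'\|_{L^2}\le C\,\|\calG\#\rho-\calG\#\rho'\|_{-q}^\beta\,,\qquad\beta=\frac{s-m/2}{s+q}\,,
\end{equation}
for all $\rho,\rho'\in\calM_1^{\mathrm{per}}(s,R)$.
\end{theorem}

In the proof, one output serves as a phase and the other separates its stationary points. For $l\in\{1,2\}$, call $v$ an \emph{$l$-polar} point if $\nabla\calG_l(v)$ has at most one nonzero entry. Call $u$ an \emph{$(l,i)$-good} point if
\begin{itemize}
\item $\nabla\calG_l(u)$ is a nonzero multiple of the $i$-th coordinate vector;
\item the Hessian of $\calG_l$ in the variables other than $u_i$ is invertible at $u$;
\item no point $v\ne u$ with $\calG(v)=\calG(u)$ is $l$-polar.
\end{itemize}
By the implicit function theorem, the $l$-polar points near such a $u$ form an arc $\gamma(t)$, parametrized by its $i$-th coordinate. The function $g(t)=\calG_l(\gamma(t))$ satisfies $g'=\partial_i\calG_l\circ\gamma\ne0$.

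\begin{lemma}\label{lem:good}
For an open dense set of $\calG\in C^\infty(\bbT^m;\bbR^2)$, every slice $\{u_i=t\}$ contains an $(l,i)$-good point for some $l\in\{1,2\}$.
\end{lemma}
\begin{proof}
Near a good point $u$, the arc $\gamma$ and the strict monotonicity of $g$ persist under $C^2$-small perturbations. The $l$-polar points outside a small neighborhood of $u$ form a compact set whose image misses $\calG(u)$, and this separation also persists. So nearby maps have good points on all nearby slices. Compactness in $t$ gives openness.

For density, consider the space of maps given by trigonometric polynomials of degree at most $d$. For all large $d$, their $2$-jets at any four distinct points can be prescribed freely. We embed $\bbT^m$ in $\bbR^{2m}$, so that all sets below are semialgebraic. Suppose that a fixed slice $\{u_i=t\}$ has no good point. For $l=1,2$, let $u^l$ maximize $\calG_l$ on the slice. For each $l$, one of two alternatives holds.
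\begin{itemize}
\item[(a)] Either $\partial_i\calG_l(u^l)=0$, or the Hessian is singular. Together with criticality on the slice, this imposes $m$ conditions on derivatives of $\calG_l$. The point $u^l$ has $m-1$ free coordinates.
\item[(b)] There is an $l$-polar point $v^l\ne u^l$ with $\calG(v^l)=\calG(u^l)$. This imposes $2m-2$ conditions on derivatives of $\calG_l$ and two on values of $\calG$. The pair $(u^l,v^l)$ has $2m-1$ free coordinates.
\end{itemize}
In each alternative the conditions outnumber the free coordinates by one. The conditions on derivatives for $l=1$ and $l=2$ involve different components, so they are independent. The conditions on values are independent of these. They are also independent of each other, unless (b) holds twice with $\{u^1,v^1\}=\{u^2,v^2\}$. In that case there are $4m-2$ independent conditions and at most $2m-1$ free coordinates. Hence the maps with no good point on the given slice have codimension at least two. Their union over $t$ and $i$ has codimension at least one. Letting $d\to\infty$ gives density.
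\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:torus}]
Let $\calG$ belong to the sets of Remark~\ref{rem:periodic} and Lemma~\ref{lem:good}. Write
\[
w=\rho-\rho'=af\,,\qquad f=\log\rho-\log\rho'=\sum_jf_j(u_j)\,,\qquad a=\int_0^1\rho^\tau(\rho')^{1-\tau}\,\rd\tau\,.
\]
We take the $f_j$ to have equal means, so that each is a bounded linear function of $f\in L^2$. The weight $a$ is at least $e^{-R}$ and is bounded in $W^{s,\infty}$. Put $\delta=\|\calG\#w\|_{-q}$.

\smallskip\noindent\emph{Step 1: high frequencies.}
Let $u$ be $(l,i)$-good. Choose $\omega\in C_c^\infty(\bbR^2)$ with $\omega\ge0$ and $\omega(\calG(u))=1$. Take its support so small that all $l$-polar points of $\calG^{-1}(\supp\omega)$ lie on a compact piece of the arc $\gamma$. Consider
\[
I(\lambda)=\int\omega(y)e^{\ri\lambda y_l}\,\rd(\calG\#w)=\sum_j\int_{\bbT}f_j(t)\Big(\int_{\{v_j=t\}}a\,\omega(\calG)\,e^{\ri\lambda\calG_l}\Big)\rd t\,.
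\]
For $j\ne i$, the phase of the inner integral has no stationary point on the support of $\omega(\calG)$, so that integral is $O(|\lambda|^{-m})$. For $j=i$, the only possible stationary point is $\gamma(t)$, and it is nondegenerate. By stationary phase~\cite[Theorems 7.7.1 and 7.7.5]{Hormander}, the inner integral equals
\[
e^{\pm\ri\pi\varsigma/4}\,|\lambda|^{-(m-1)/2}e^{\ri\lambda g(t)}a(\gamma(t))\,b(t)+O(|\lambda|^{-(m+1)/2})\,,
\]
uniformly in $t$, $\rho$ and $\rho'$. Here $\pm$ is the sign of $\lambda$, and $\varsigma$ is the signature of the Hessian. The function $b\ge0$ is continuous, supported in the parameter interval of the arc, independent of $\rho,\rho'$, and positive at $u_i$. Define
\[
H(\lambda)=\int e^{\ri\lambda g(t)}a(\gamma(t))\,b(t)f_i(t)\,\rd t\,.
\]
The expansion above, and Plancherel's theorem in the variable $g(t)$, give
\begin{equation}\label{eqn:H}
|H(\lambda)|\le|\lambda|^{\frac{m-1}2}|I(\lambda)|+\frac C{|\lambda|}\|f\|_{L^2}\quad(|\lambda|\ge1)\,,\qquad\|bf_i\|_{L^2}\le C\|H\|_{L^2(\bbR)}\,.
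\end{equation}
Choose finitely many good points so that, for each $i$, the corresponding sets $\{b>0\}$ cover $\bbT$. Summing over these points, we have $\|f\|_{L^2}\le C\sum\|H\|_{L^2}$. Set
\[
\calN^2=\sum\int_{|\lambda|\ge1}|\lambda|^{m-1}|I(\lambda)|^2\,\rd\lambda\,.
\]

\smallskip\noindent\emph{Step 2: low frequencies.}
We claim that
\begin{equation}\label{eqn:lipschitz}
\|f\|_{L^2}\le C(\calN+\delta)\,.
\end{equation}
If not, there is a sequence of pairs $\rho\ne\rho'$ along which $(\calN+\delta)/\|f\|_{L^2}\to0$. Pass to a subsequence so that $\rho,\rho',a$ converge uniformly to $\rho_\infty,\rho'_\infty,a_\infty$, and $f/\|f\|_{L^2}$ converges weakly to a sum $f_\infty$ of functions of one variable. Then $\calG\#(a_\infty f_\infty)=0$. If $\rho_\infty\ne\rho'_\infty$, then $a_\infty f_\infty$ is a multiple of $\rho_\infty-\rho'_\infty$. Otherwise it equals $\rho_\infty f_\infty$, a sum of $m$ products. In both cases it belongs to $\calV_1$, so $f_\infty=0$ by Remark~\ref{rem:periodic}.

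Hence each $H/\|f\|_{L^2}$ tends to zero pointwise and boundedly. By~\eqref{eqn:H}, the upper limit of its $L^2$ norm over $\{|\lambda|\ge L\}$ is at most $CL^{-1/2}$, for every $L\ge1$. So it tends to zero in $L^2(\bbR)$. This contradicts $\|f\|_{L^2}\le C\sum\|H\|_{L^2}$ and proves~\eqref{eqn:lipschitz}.

\smallskip\noindent\emph{Step 3: interpolation.}
For $|\lambda|\ge1$, we have $|I(\lambda)|\le C|\lambda|^q\delta$ by~\eqref{eqn:weak_norm}. Since $\nabla\calG_l$ does not vanish on $\calG^{-1}(\supp\omega)$, integration by parts also gives $|I(\lambda)|\le C|\lambda|^{-s}$. If $\delta=0$, then $\calN=0$. Otherwise, use the first bound for $|\lambda|\le\delta^{-1/(s+q)}$ and the second beyond that. This gives $\calN\le C\delta^\beta$. Since $\delta\le2$ and $\|w\|_{L^2}\le C\|f\|_{L^2}$, estimate~\eqref{eqn:torus} follows from~\eqref{eqn:lipschitz}.
\end{proof}

\section{Problem III: variational formulation}\label{sec:III}
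In compressive sensing, the reconstruction error is controlled by the noise level and by the distance of the truth from the sparse vectors~\cite{CRT}. The estimates of Section~\ref{sec:II} give a bound of the same form. Let $\calM$ be the class in Theorem~\ref{thm:box} or Theorem~\ref{thm:torus}. Given a data distribution $\rho_y^\delta$, consider
\begin{equation}\label{eqn:variational}
\rho_u^\delta\in\argmin_{\rho_u\in\calM}\ \|\calG\#\rho_u-\rho_y^\delta\|_{-q}\,.
\end{equation}

\begin{theorem}\label{thm:variational}
Let $\calG$, $\calM$ and $\beta$ be as in Theorem~\ref{thm:box} or Theorem~\ref{thm:torus}. Then~\eqref{eqn:variational} has a minimizer, and every minimizer satisfies the following bounds.
\begin{itemize}
\item[1)] Let $\rho_u^\ast$ be a probability density at $L^2$ distance $\sigma$ from $\calM$. If $\|\rho_y^\delta-\calG\#\rho_u^\ast\|_{-q}\le\delta$, and in particular if $\wass_2(\rho_y^\delta,\calG\#\rho_u^\ast)\le\delta$, then
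\[
\|\rho_u^\delta-\rho_u^\ast\|_{L^2}\le C(\delta+\sigma)^\beta+\sigma\,.
\]
\item[2)] Let $\rho_u^\ast\in\calM$ and $q>n/2$. If $\rho_y^\delta$ is the empirical measure of $N$ independent samples from $\calG\#\rho_u^\ast$, then
\[
\mathbb E\,\|\rho_u^\delta-\rho_u^\ast\|_{L^2}\le CN^{-\beta/2}\,.
\]
\end{itemize}
\end{theorem}
\begin{proof}
The class $\calM$ is compact in the uniform norm and the objective is continuous, so a minimizer exists. Let $\bar\rho\in\calM$ be closest to $\rho_u^\ast$ in $L^2$. The domain has unit volume, so the objective at $\bar\rho$ is at most $\delta+\sigma$. By minimality,
\[
\|\calG\#\rho_u^\delta-\calG\#\bar\rho\|_{-q}\le2(\delta+\sigma)\,.
\]
Now 1) follows from~\eqref{eqn:box} or~\eqref{eqn:torus}.

For 2), the measure $\mu=\rho_y^\delta-\calG\#\rho_u^\ast$ is supported in the compact range of $\calG$. Multiplying the test functions by a fixed cutoff gives $\|\mu\|_{-q}\le C\|\mu\|_{H^{-q}}$. Since $\mathbb E|\hat\mu(\xi)|^2\le1/N$ for every $\xi$,
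\[
\mathbb E\|\mu\|_{-q}^2\le\frac CN\int_{\bbR^n}(1+|\xi|^2)^{-q}\,\rd\xi\le\frac CN\,.
\]
Part 1) with $\sigma=0$ and Jensen's inequality complete the proof.
\end{proof}

\begin{remark}
We close with the scope of these results.
\begin{itemize}
\item As $s\to\infty$, the exponent $\beta/2$ tends to $1/2$. No estimator can exceed the exponent $1/2$ uniformly on $\calM$, even if it observes the parameters directly.
\item The number $k+1$ is proved optimal for the mixture class $\calS_k$. For the class $\calM_k(s,R)$ on a box, we have proved only that it is sufficient.
\item The class $\calM$ is not convex, and we make no claim about the convergence of gradient flows for~\eqref{eqn:variational}. On a box, Theorem~\ref{thm:inversion} provides a reconstruction that needs no optimization, since $\int\psi_{u,h}\,\rd\rho_y^\ast$ can be estimated by a sample average.
\end{itemize}
\end{remark}

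\end{document}
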